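# Generative Social Choice and the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generative social choice, a democratic process finds statements by showing a language model a set of participants and asking for a statement that many of them like. These queries suffice for balanced justified representation (BJR). We ask whether they also suffice for core stability, which for approval utilities is easy to achieve when all statements are listed in advance. They do not. For slates of size $k$, the best approximation to the core attainable with subexponentially many queries is $(1+o(1))\ln k$, even if the model is perfect and its context window is unlimited. The obstacle is that all participants in a prompt count equally. We then determine what is gained if a prompt may list each participant up to $R$ times. The optimal factor is $(1+o(1))\ln k/(1+\frac12+\dots+\frac1R)$ for $R=k^{o(1)}$, and it tends to $\lceil 1/c\rceil$ for $R=k^c$ when $1/c$ is not an integer. The exact core becomes attainable at $R=\Theta(k^2)$. A single process achieves all these upper bounds while satisfying BJR.

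## 1 Introduction

A summary of public opinion should give each part of the population its due. When the summary may consist of arbitrary text, nobody can inspect all the alternatives to check that it does. *Generative social choice* [Fish et al., 2023] handles this difficulty by treating a large language model (LLM) as an oracle. Its central tool is the *generative query*: given a set of agents and a rank $r$, the LLM writes the statement that is best for its $r$-th most satisfied reader in that set. With $k$ such queries, one can build a slate of $k$ statements that satisfies *balanced justified representation* (BJR) against every possible statement.

Fish et al. also show that BJR neither implies nor follows from the standard strengthenings of justified representation, up to *core stability*. The core is a natural target when participants care how much of a slate speaks for them. It requires that no group could use its proportional share of the slate to give each member more statements that they approve. Since slates may repeat statements, a core-stable slate always exists for approval utilities, and local search finds one quickly if the statements are listed [Brill et al., 2024].

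This suggests a question. *Can generative queries deliver the core along with BJR? If not, how close can they come?*

### 1.1 What a Prompt Cannot Express

The known impossibilities for generative queries come from shortcomings of the LLM, namely a short context window [Fish et al., 2023] or inaccurate answers [Boehmer et al., 2025]. One might expect a flawless LLM that reads everyone's opinion to be as useful as a full list of statements.

However, a generative query takes a *set* of agents, so each agent counts either fully or not at all. Local search needs finer control: an agent who already approves $u$ selected statements should count with weight $1/(u+1)$. There are two obvious ways to imitate such weights.

- *Subsampling.* Include each agent in the prompt with probability equal to their weight. The risk is that the LLM tailors its statement to the agents who happened to be sampled.
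- *Repetition.* List the more important agents several times. This changes the query, and it can express only small integer weights.

We show that neither subsampling nor any other use of subexponentially many ordinary queries works in general, and we quantify what repetition buys.

### 1.2 Our Results

Let $\beta^*(k,R)$ be the best approximation to the core that can be guaranteed with polynomially many queries, each listing an agent at most $R$ times. Write $H_R=1+\frac12+\dots+\frac1R$. Our main results (Theorems 3 and 4) give the following picture as $k\to\infty$.

| Repetitions allowed | Optimal factor $\beta^*(k,R)$ |
|---|---|
| $R=1$ (the original query) | $(1+o(1))\ln k$ |
| $R=k^{o(1)}$ | $(1+o(1))\ln k\,/\,H_R$ |
| $R=\lfloor k^c\rfloor$, for fixed $c>0$ with $1/c\notin\mathbb N$ | $\lceil 1/c\rceil+o(1)$ |
| $R\le c_0k^2$, for an absolute constant $c_0>0$ | greater than $1$ |
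| $R\ge k(2k+1)$ | exactly $1$ |

For example, allowing each agent to appear twice improves the factor from about $\ln k$ to about $\frac23\ln k$.

The upper bounds come from one deterministic process, whose number of generative queries does not depend on the number $n$ of agents (Section 3.1). It always satisfies BJR and extended justified representation (EJR). The lower bounds apply to randomized processes that make $e^{n/k^2}$ queries of unlimited size and need not satisfy BJR (Section 3.2). The same construction shows that ordinary queries cannot improve on the average-utility guarantee of EJR by more than an additive constant. Finally, subsampling does reach the core when the population is large relative to the VC dimension of the statement space (Section 3.3).

### 1.3 Related Work

We use the model of Fish et al. [2023], together with their idea of *overshadowing*, in which a valuable statement stays hidden because some other statement is a valid answer to each query. Their impossibilities rely on queries seeing only part of the population. Boehmer et al. [2025] add costs and approximate queries, and prove lower bounds in terms of the query error. Our impossibilities assume neither size limits nor errors. Halpern et al. [2023] restrict access to the votes rather than to the statements. Chooi et al. [2026] select a single generated statement and aim at the proportional veto core, a different axiom.

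The core was introduced to committee elections by Aziz et al. [2017], and we use the approximation notion of Jiang et al. [2020]. Brill et al. [2024] prove that Proportional Approval Voting (PAV) is core stable when candidates can be repeated. Becker et al. [2026] give a polynomial-time algorithm for the core without repeated candidates. These algorithms read the whole election. Peters and Skowron [2020] prove a logarithmic approximation to the core, measured in utility, for the Method of Equal Shares. Our lower bound makes a logarithmic loss unavoidable for *every* process that uses subexponentially many ordinary generative queries.

Our process adapts the local search for PAV of Aziz et al. [2018]. Gölz and Yaghoubizade [2026] show that local optima of PAV are priceable when candidates can be repeated, and Baychkov [2026] obtains affordable committees by charging PAV a penalty per seat. We use such a penalty too, and the compatibility of BJR with the core is a short rounding step beyond these ideas. Our main contribution is to determine what the queries can achieve.

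Lee et al. [2008] and Bruggmann and Zenklusen [2017] hide feasible sets from a linear optimization oracle in order to obstruct nonlinear optimization. Here, an unrestricted linear oracle would solve the problem, and the difficulty lies in the range of its coefficients.

## 2 Model

There is a set $N$ of $n$ agents, a universe $\mathcal U$ of statements, and a slate size $k$. We write $q=n/k$. Agents have approval utilities $u_i(\alpha)\in\{0,1\}$, and $A(\alpha)=\{i: u_i(\alpha)=1\}$ is the set of *supporters* of $\alpha$. A *slate* is a multiset of $k$ statements, whose elements we also call *seats*. For any multiset $T$ of statements, $u_i(T)=\sum_{\alpha\in T}u_i(\alpha)$.

Restricting to approval utilities only strengthens our impossibilities. Some restriction is needed on the positive side, since BJR can contradict even EJR under general utilities [Fish et al., 2023, Appendix A].

### 2.1 Queries

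A *democratic process* is given $N$ and $k$ and must output a slate. It can refer only to statements that its queries have returned.

**Discriminative queries.** $\mathrm{Disc}(i,\alpha)$ reveals $u_i(\alpha)$.

**Generative queries of multiplicity $R$.** The input is a rank $r$ and a vector $w\in\{0,1,\dots,R\}^N$, which says how often each agent is listed. Let $w(\alpha)=\sum_{i\in A(\alpha)}w_i$. The query $\mathrm{Gen}(w,r)$ returns a statement with $w(\alpha)\ge r$ if one exists, and an arbitrary statement otherwise.

Equivalently, the query maximizes the $r$-th highest utility in the list. For $R=1$, it is the query of Fish et al. without a size limit. We call such queries *ordinary* and write $\mathrm{Gen}(S,r)$ for a set $S\subseteq N$. A guarantee must hold however ties are broken.

### 2.2 Representation Axioms

For approval utilities, the axiom of Fish et al. takes the following form.

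**Definition 1.** A slate satisfies *BJR* if the agents can be matched to its seats, with $\lfloor q\rfloor$ or $\lceil q\rceil$ agents per seat, such that no statement has $q$ or more supporters who all disapprove of their own seats.

**Definition 2.** For $\beta\ge1$, a slate $W$ is in the *$\beta$-core* if there are no nonempty coalition $S\subseteq N$ and multiset $T$ of statements with $|S|\ge\beta\,|T|\,q$ and $u_i(T)>u_i(W)$ for all $i\in S$. The *core* is the $1$-core.

A group is *$\ell$-cohesive*, for a positive integer $\ell$, if it has at least $\ell q$ members and they approve a common statement. A slate $W$ satisfies *EJR* if every $\ell$-cohesive group has a member with $u_i(W)\ge\ell$. For multisets, EJR coincides with EJR+ and with full justified representation [Gölz and Yaghoubizade, 2026].

Formally, $\beta^*(k,R)$ is the infimum of all $\beta\ge1$ such that some process always returns a slate in the $\beta$-core, using generative queries of multiplicity $R$ and a total number of queries polynomial in $n$.

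## 3 Guarantees and Impossibilities with Perfect Queries

This section states the results and explains the ideas behind them. Complete proofs are in Appendix A.

### 3.1 A Process for Every Multiplicity

The *PAV score* of a multiset $W$ is $\sum_i H_{u_i(W)}$, where $H_0=0$. Adding a statement $\alpha$ raises the score by $\Delta^+_W(\alpha)$, and removing a seat $\alpha\in W$ lowers it by $\Delta^-_W(\alpha)$, where
$$\Delta^+_W(\alpha)=\sum_{i\in A(\alpha)}\frac1{u_i(W)+1},\qquad \Delta^-_W(\alpha)=\sum_{i\in A(\alpha)}\frac1{u_i(W)}.$$

We would like to search for a statement with large $\Delta^+_W$, but cannot put these weights in a prompt. Process 1 instead multiplies them by a scale $M$, rounds them down, caps them at $R$, and tries every scale. It also removes seats that contribute little, which leaves enough room to achieve BJR at the end. Each returned statement is evaluated on all agents by discriminative queries.

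> **Process 1: Democratic Process for BJR and the Approximate Core**
>
> **Inputs:** agents $N$, slate size $k$, multiplicity $R$.
>
> 1. Set $p\gets n/(k+1)$, $\tau\gets 2n/(2k+1)$, and $W\gets\emptyset$.
> 2. For $M=1,\dots,kR$, set $w^M_i\gets\min\{R,\lfloor M/(u_i(W)+1)\rfloor\}$ for all $i$, and $\alpha_M\gets\mathrm{Gen}(w^M,\lceil M\tau\rceil)$.
> 3. If $w^M(\alpha_M)<M\tau$ for every $M$, go to Step 5. Otherwise, add to $W$ one $\alpha_M$ with $w^M(\alpha_M)\ge M\tau$.
> 4. While some seat $\alpha\in W$ has $\Delta^-_W(\alpha)\le p$, remove it. Go to Step 2.
> 5. Fill the remaining seats greedily, as in Lemma 7, and return the slate.

**Theorem 3.** *Process 1 runs in time polynomial in $n$, $k$, and $R$, and makes $O(Rk^3\log(k+1))$ generative queries of multiplicity $R$. Its slate satisfies BJR and EJR, and lies in the $\beta$-core for each of the following values:*

*(a) $\beta=H_{kR}/H_R$, which is at most $1+(\ln k)/H_R$;*

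*(b) $\beta=Lg/(g-1)$, for any integers $L\ge1$ and $g\ge2$ with $\lfloor R/g\rfloor^L>k$;*

*(c) $\beta=1$, if $R\ge k(2k+1)$.*

For small $R$, no single scale approximates the ideal weights well. Part (a) holds because a suitable combination of all scales reproduces them exactly, up to the factor $H_R$.

### 3.2 Overshadowing Without Size Constraints

Process 1 looks wasteful, since it always rounds down and never randomizes. Nevertheless, it is asymptotically optimal.

Fix $k$ and $R$. We call a guarantee *out of reach* if the following holds for every process, possibly randomized, that makes at most $e^{n/k^2}$ generative queries of multiplicity $R$ and any number of discriminative queries. There is a sequence of instances with $n\to\infty$, with valid answers to all queries, on which the process meets the guarantee with probability tending to $0$.

**Theorem 4.** *There are absolute constants $C,c_0>0$ such that the $\beta$-core is out of reach in each of the following cases:*

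*(a) for all $k\ge3$ and $R\ge1$, whenever $1\le\beta<(\ln k-2\ln\ln k-C)/H_R$;*

*(b) for fixed $c,\varepsilon>0$, sufficiently large $k$, and $R\le k^c$, whenever $1\le\beta\le\lceil1/c\rceil-\varepsilon$;*

*(c) for $R\le c_0k^2$ and some $\beta>1$.*

Together, Theorems 3 and 4 give the table in Section 1.2.

In our instances, agents differ in how hard they are to please. Pleasing an agent of *level* $v$ costs $1/v$, and every set of agents of total cost at most about $q$ has a *public* statement that exactly they approve. In addition, a secret random minority has *hidden* statements, which please agents of all levels at once and exceed this cost limit.

Weights proportional to costs would expose a hidden statement. But if a query gives some agents more weight than their cost warrants, a public statement profits by concentrating on them. A hidden statement cannot do the same, since few of them belong to the minority. In effect, the process is forced to round its weights down. We choose the distribution of levels so that rounding down loses about as much as the analysis of Process 1 allows.

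The same instances limit another standard measure of proportionality. EJR gives every $\ell$-cohesive group an average utility of at least $(\ell-1)/2$ [Sánchez-Fernández et al., 2017], whereas PAV gives at least $\ell-1$ [Aziz et al., 2018]. Ordinary queries cannot close this gap.

**Proposition 5.** *Let $R=1$, $k>(\ell+2)^3$, and $\varepsilon>0$. Giving every $\ell$-cohesive group an average utility of at least $\ell/2+1+\varepsilon$ is out of reach.*

### 3.3 Structured Statement Spaces

The public statements above can single out any $\lfloor q\rfloor$ agents, which is what defeats subsampling. Following Fish et al., we can exclude such tailoring by bounding the VC dimension.

**Theorem 6.** *There is an absolute constant $C'$ with the following property. Suppose that $\{A(\alpha):\alpha\in\mathcal U\}$ has VC dimension at most $d$, where $d\ge1$, that $0<\delta<1$, and that $n\ge C'k^4(d+\log(k/\delta))$. Then a polynomial-time process with ordinary generative queries returns a slate that satisfies BJR and, with probability at least $1-\delta$, lies in the core.*

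Thus, in a structured space, a large population can take the place of repetition.

## 4 Discussion

One role of theory in generative social choice is to decide which queries deserve empirical study. Our results single out the weighted query. Without structural assumptions, longer context windows and better accuracy will not bring ordinary queries within $o(\log k)$ of the core. An LLM that can respect weights as large as about $2k^2$ yields the core and BJR together. Whether current models respond to repetition or to stated weights in this way is an experimental question that we have not examined.

Our lower bounds are worst-case and need large $k$. They say nothing about slates of five statements, the size used in the pilot of Fish et al., and it would be useful to know the smallest $k$ for which ordinary queries miss the core. Parts (a) of Theorems 3 and 4 also leave an additive gap of $1+O(\log\log k)/H_R$.

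## A Deferred Proofs

### A.1 The Upper Bounds

Recall that $p=n/(k+1)$ and $\tau=2n/(2k+1)$, so
$$\tau-p=\frac{n}{(k+1)(2k+1)},\qquad q-\tau=\frac{n}{k(2k+1)}.$$

We first specify Step 5. Its greedy stage follows the BJR process of Fish et al. [2023].

**Lemma 7.** *Let $W$ be a multiset of $j\le k$ statements such that $|\{i:u_i(D)>0\}|\ge p|D|$ for every sub-multiset $D$ of $W$. Then $W$ can be extended to a BJR slate in polynomial time, using $k-j$ ordinary generative queries.*

*Proof.* We build the matching in three stages.

*Stage 1.* By the hypothesis and max-flow min-cut, we can fractionally assign a mass $p$ of supporters to each seat of $W$, using each agent at most once in total. Consider all fractional assignments of supporters that use each agent at most once and give each seat a load in $[\lfloor p\rfloor,\lceil p\rceil]$. They form a flow polytope with integer bounds. Hence we can find an integral such assignment with total load at least $\lceil jp\rceil$. Unmatch agents from seats with load above $\lfloor p\rfloor$ until the total is exactly $\lceil jp\rceil$. This is possible since $j\lfloor p\rfloor\le\lceil jp\rceil$.

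*Stage 2.* For $h=j+1,\dots,k$, let $S$ be the set of unmatched agents and add the seat $\mathrm{Gen}(S,\lceil q\rceil)$. Match $\lceil hp\rceil-\lceil(h-1)p\rceil$ agents of $S$ to it, taking its supporters first. This number is $\lfloor p\rfloor$ or $\lceil p\rceil$, and enough agents are available because $\lceil kp\rceil\le n$.

*Stage 3.* Match the remaining $n-\lceil kp\rceil\le p$ agents one at a time, each to a seat of minimum load. Loads continue to differ by at most one, so all final loads are $\lfloor q\rfloor$ or $\lceil q\rceil$.

Suppose that a set $S'$ of at least $q$ agents approve a common statement and all disapprove of their seats. No member of $S'$ was matched in Stage 1. Since $q>p$, some member was matched in Stage 2. At the start of the first round in which this happened, all of $S'$ was unmatched. The query therefore returned a statement with at least $\lceil q\rceil\ge\lceil p\rceil$ unmatched supporters. So everyone matched in that round approves their seat, a contradiction. ∎

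**Proof of Theorem 3.**

*Step 1: termination and BJR.* Whenever the process enters Step 2, every seat satisfies $\Delta^-_W(\alpha)>p$. For a nonempty sub-multiset $D$ of $W$, it follows that
$$p|D|<\sum_{\alpha\in D}\Delta^-_W(\alpha)=\sum_{i:\,u_i(D)>0}\frac{u_i(D)}{u_i(W)}\le|\{i:u_i(D)>0\}|.$$
Taking $D=W$ gives $|W|\le k$. Hence Lemma 7 applies in Step 5, and the output satisfies BJR.

Let $\Phi(W)=\sum_iH_{u_i(W)}-p|W|$. An added statement has $\Delta^+_W(\alpha_M)\ge w^M(\alpha_M)/M\ge\tau$, so each addition raises $\Phi$ by at least $\tau-p$. Removals do not lower $\Phi$. The potential starts at $0$ and is at most $nH_k$ on entering Step 2. There are thus at most $(k+1)(2k+1)H_k$ additions, which gives the bounds on time and queries.

*Step 2: the stopping condition and EJR.* From now on, $W$ is the multiset just before Step 5. Define $w^M$ by the same formula for all integers $M\ge1$. Then
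$$w^M(\alpha)<Mq\qquad\text{for all }\alpha\in\mathcal U\text{ and }M\ge1.\tag{1}$$
For $M\le kR$, the last round of queries shows the stronger bound $w^M(\alpha)<M\tau$. For $M>kR$, we have $w^M(\alpha)\le Rn=kRq$.

If an $\ell$-cohesive group approving $\alpha$ had $u_i(W)<\ell$ for all its members, then $w^\ell(\alpha)\ge\ell q$, contradicting (1). Step 5 only raises utilities, so EJR holds.

*Step 3: reduction to marginal gains.* As in Brill et al. [2024], it suffices to show that $\Delta^+_W(\alpha)<\beta q$ for all $\alpha$. Indeed, if all members of a nonempty coalition $S$ prefer $T$ to the output, then $u_i(T)\ge u_i(W)+1$ on $S$, and so
$$|S|\le\sum_{i\in S}\frac{u_i(T)}{u_i(W)+1}\le\sum_{\alpha\in T}\Delta^+_W(\alpha)<\beta|T|q.$$

*Step 4: the three bounds.* For (a), note that every positive integer $v$ satisfies
$$\sum_{M\ge1}\frac{\min\{R,\lfloor M/v\rfloor\}}{M(M+1)}=\sum_{h=1}^R\ \sum_{M\ge hv}\frac1{M(M+1)}=\sum_{h=1}^R\frac1{hv}=\frac{H_R}{v}.$$
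Apply this with $v=u_i(W)+1$ and sum over $i\in A(\alpha)$. Using (1) for $M\le kR$ and $w^M(\alpha)\le kRq$ for larger $M$, we get
$$H_R\,\Delta^+_W(\alpha)=\sum_{M\ge1}\frac{w^M(\alpha)}{M(M+1)}<\sum_{M=1}^{kR}\frac q{M+1}+\frac{kRq}{kR+1}=qH_{kR}.$$
Finally, $H_{kR}-H_R\le\ln k$.

For (b), let $B=\lfloor R/g\rfloor$. Since $B^L\ge k+1$, each value $v=u_i(W)+1$ lies in an interval $[B^j,B^{j+1}]$ with $0\le j<L$. For such $v$ and $M=RB^j$, we have $g\le M/v\le R$, so $w^M_i=\lfloor M/v\rfloor\ge(1-1/g)M/v$. By (1), the agents of each interval contribute less than $qg/(g-1)$ to $\Delta^+_W(\alpha)$. Summing over the $L$ intervals proves (b).

For (c), take $M=R$. Rounding loses at most one per agent, so $R\,\Delta^+_W(\alpha)-n\le w^R(\alpha)<R\tau$. Hence $\Delta^+_W(\alpha)<\tau+n/R\le q$. ∎

### A.2 The Overshadowing Construction

The construction has the following parameters, all fixed as $n\to\infty$:

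- a positive integer $V$ and real *levels* $v_1,\dots,v_L\in[1,V]$;
- *shares* $\pi_1,\dots,\pi_L>0$ that sum to $1$;
- *capacities* $a_1,\dots,a_L>0$;
- a *density* $\eta\in(0,1]$.

In this subsection, asymptotic notation refers to $n\to\infty$ and may hide dependence on $k$ and these parameters.

Partition $N$ into sets $N_j$ of size $\pi_jn+O(1)$, and write $v(i)=v_j$ for $i\in N_j$. The *cost* of a set $A\subseteq N$ is $c(A)=\sum_{i\in A}1/v(i)$. Let $Z$ contain each agent independently with probability $\eta$. The instance $I_Z$ has two kinds of statements, which we identify with their sets of supporters:

- a *public* statement for every $A\subseteq N$ with $c(A)\le q+1$;
- a *hidden* statement for every $A\subseteq Z$ with $|A\cap N_j|\le a_jq$ for all $j$.

For each $w$, fix a public statement of maximum weight among public statements, independently of $Z$. The oracle returns this statement unless some hidden statement has strictly larger weight. In that case, it returns a heaviest hidden statement. Either way, the answer maximizes $w(\alpha)$ over all statements, so it is valid for every rank $r$.

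**Lemma 8.** *Suppose that*
$$\sum_{j=1}^La_j\min\{R,\lfloor M/v_j\rfloor\}+2\eta\min\{M,V\}\le M\qquad\text{for all real }M\ge1.\tag{2}$$
*Consider a deterministic process that makes at most $Q$ generative queries of multiplicity $R$. There is a slate $W_0$, independent of $Z$, that the process outputs on $I_Z$ with probability at least $1-Qe^{-\eta q/3}$. This slate satisfies*
$$\sum_{i\in N}\frac{u_i(W_0)}{v(i)}\le n+k.\tag{3}$$

*Proof.* Fix $w\in\{0,\dots,R\}^N$. We claim that, with probability at least $1-e^{-\eta q/3}$, no hidden statement outweighs the best public statement.

If the agents of positive weight have total cost at most $q$, then one public statement pleases them all, and the claim is immediate. Otherwise, sort these agents by nonincreasing $w_iv(i)$, and let $P$ be the shortest prefix with $c(P)\ge q$. Each agent costs at most $1$, so $P$ is public. Let $M\ge1$ be the value of $w_iv(i)$ for the last agent of $P$, and define
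$$X=\{i:w_iv(i)>M\},\qquad E=\sum_{i\in X}\Big(w_i-\frac M{v(i)}\Big).$$
The set $X$ is a proper prefix of $P$, so $c(X)<q$. Agents in $P\setminus X$ have $w_i=M/v(i)$, and therefore
$$w(P)=M\,c(P)+E\ge Mq+E.$$

Next we bound the hidden statements. Put $b_i=\min\{R,\lfloor M/v(i)\rfloor\}$, and let $f_i\in[0,1)$ be the fractional part of $M/v(i)$. If $i\notin X$, then $w_i\le b_i$, because $w_i$ is an integer that exceeds neither $R$ nor $M/v(i)$. If $i\in X$, then $M/v(i)<w_i\le R$, so
$$w_i=b_i+f_i+\big(w_i-M/v(i)\big).$$
Thus every hidden statement $A$ satisfies
$$w(A)\le q\sum_ja_j\min\{R,\lfloor M/v_j\rfloor\}+\sum_{i\in X\cap Z}f_i+E.$$

Only the middle term is random. Since $f_i\le\min\{M,V\}/v(i)$ and $c(X)<q$, its expectation is at most $\mu=\eta q\min\{M,V\}$. It is a sum of independent variables in $[0,1]$. By the Chernoff bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}\le e^{-\eta q/3}$. When it does not, (2) gives $w(A)\le Mq+E\le w(P)$ for all hidden $A$ simultaneously. This proves the claim.

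Now run the process on the instance that has only the public statements, and let $W_0$ be its output. The queries in this run do not depend on $Z$. By a union bound, all of them receive the same answers in $I_Z$ with probability at least $1-Qe^{-\eta q/3}$. Discriminative queries about public statements have the same answers in both instances, so the two runs then coincide. Finally, the left side of (3) is the total cost of the $k$ public statements in $W_0$, which is at most $k(q+1)$. ∎

The next lemma shows that the secret minority can block any slate satisfying (3). It reduces Theorem 4 to choosing a distribution of levels.

**Lemma 9.** *Let $V$ be a positive integer, let $v$ be a random variable with finitely many values in $[1,V]$, and suppose that $\kappa>0$ satisfies*
$$\mathbb E\big[v\min\{R,\lfloor M/v\rfloor\}\big]+\frac{8V}k\min\{M,V\}\le\kappa M\qquad\text{for all real }M\ge1.\tag{4}$$
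*Then the $\beta$-core is out of reach whenever $1\le\beta<(1-\mathbb E[1/v])/\kappa$.*

*Proof.* If such a $\beta$ exists, then $\kappa<1$. Let $v$ take the value $v_j$ with probability $\pi_j$, and set
$$a_j=\frac{\pi_jv_j}\kappa,\qquad\eta=\frac{4V}{\kappa k},\qquad m=2V.$$
Taking $M=1$ in (4) shows that $\eta\le1/2$, and dividing (4) by $\kappa$ gives (2). We also have $\eta n/2=mq/\kappa$ and $\eta q/3\ge4n/(3k^2)$.

Fix the random bits of the process. By Lemma 8, it outputs $W_0$ with probability at least $1-e^{-n/(3k^2)}$. We show that, with probability $1-o(1)$, a coalition inside $Z$ blocks $W_0$ using $m$ hidden statements.

*The coalition.* Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(1-\mathbb E[1/v])/\kappa>\beta$. Define
$$x_i=\frac{u_i(W_0)+1}{v(i)},\qquad y_i=(1-\varepsilon)\max\{0,\,1-x_i/2\}.$$
Form $S$ by keeping each $i\in Z$ independently with probability $y_i$. Since $W_0$ does not depend on $Z$, the agents belong to $S$ independently, with probabilities $\eta y_i$. Every member has $x_i<2$, and hence $u_i(W_0)+1<2v(i)\le m$.

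By (3), $\sum_ix_i\le n(1+\mathbb E[1/v])+O(1)$. Consequently,
$$\mathbb E|S|\ge(1-\varepsilon)\,\eta\Big(n-\frac12\sum_ix_i\Big)\ge(1-\varepsilon)\,\frac{1-\mathbb E[1/v]}\kappa\,mq-O(1).$$
Let $D_j=\sum_{i\in S\cap N_j}(u_i(W_0)+1)$ be the number of approvals that the members in level $j$ need in order to improve. Since $x(1-x/2)\le1/2$ for all $x$,
$$\mathbb E[D_j]=\eta v_j\sum_{i\in N_j}x_iy_i\le(1-\varepsilon)\,\frac\eta2\,v_j|N_j|=(1-\varepsilon)\,m\,a_jq+O(1).$$
Both $|S|$ and the $D_j$ are sums of independent variables in $[0,m]$. Hoeffding's inequality shows that, with probability $1-e^{-\Omega(n)}$,
$$|S|\ge\beta mq\qquad\text{and}\qquad D_j\le m\lfloor a_jq\rfloor\ \text{ for all }j.$$

*The deviation.* Suppose that these inequalities hold. For each $j$, write a list in which every $i\in S\cap N_j$ appears $u_i(W_0)+1$ times in a row. Deal its entries cyclically to sets $A_1,\dots,A_m$. No agent is dealt to the same set twice, because $u_i(W_0)+1\le m$. Each set receives at most $\lceil D_j/m\rceil\le\lfloor a_jq\rfloor$ agents of level $j$.

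Hence $A_1,\dots,A_m$ are hidden statements. Together they give each $i\in S$ utility $u_i(W_0)+1$, so $W_0$ is not in the $\beta$-core of $I_Z$.

All estimates are uniform in $W_0$, and therefore in the random bits of the process. Averaging over those bits, the probability of success on the random instance is $o(1)$. So, for each $n$, some fixed $Z$ has success probability at most this bound. ∎

### A.3 The Lower Bounds

**Proof of Theorem 4(a).** Let $V=\lceil k/\ln^2k\rceil$ and $\Pr[v=j]=1/(jH_V)$ for $j=1,\dots,V$. The sum $\sum_{j\le V}\min\{R,\lfloor M/j\rfloor\}$ counts the pairs of positive integers $j\le V$ and $h\le R$ with $jh\le M$. Counting by $h$ instead, it is at most $MH_R$. Thus (4) holds with
$$\kappa=\frac{H_R}{H_V}+\frac{8V}k.$$
Moreover, $\mathbb E[1/v]=H_V^{-1}\sum_{j\le V}j^{-2}<2/H_V$. Lemma 9 therefore applies to every $\beta\ge1$ below
$$\frac{H_V-2}{H_R+8VH_V/k}.$$
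As $k\to\infty$, we have $H_V=\ln k-2\ln\ln k+O(1)$ and $8VH_V/k=O(1/\ln k)$. Since $H_R\ge1$, the displayed quantity is at least $(\ln k-2\ln\ln k-C)/H_R$ for an absolute constant $C$ and all large $k$. Enlarging $C$ makes the claim vacuous for the remaining $k$. ∎

**Proof of Theorem 4(b).** Let $L=\lceil1/c\rceil$ and $g=\lceil\ln k\rceil$. Take $v$ uniform on the levels $v_j=g(gR)^{j-1}$ for $j=1,\dots,L$, and put $V=v_L$. Since $c(L-1)<1$, we have $V=o(k)$. Also, $\mathbb E[1/v]\le1/g$.

Fix $M$ and consider the terms $v_j\min\{R,\lfloor M/v_j\rfloor\}$. Levels above $M$ contribute $0$. The highest level not above $M$, if there is one, contributes at most $M$. Each lower level contributes at most $Rv_j=v_{j+1}/g\le M/g$. Hence (4) holds with $\kappa=1/L+1/g+8V/k$. The bound $(1-\mathbb E[1/v])/\kappa$ of Lemma 9 tends to $L$ as $k\to\infty$. ∎

**Proof of Theorem 4(c).** Let $V=\lfloor k/400\rfloor$, so that $8V/k\le1/50$. If $c_0$ is small enough, then $1\le R\le c_0k^2$ implies $V\ge300$ and $R\le V^2/5000$.

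We use one low level, which suffers from the cap when $M$ is large, and many high levels, which suffer from rounding when $M$ is small. With probability $32/V$, let $v=8$. Otherwise, let $v=V/t$, where $t$ is uniform on $\{1+h/(20V):h=0,\dots,20V-1\}$. The high levels lie in $(V/2,V]$, so $\mathbb E[1/v]\le4/V+2/V=6/V$.

It now suffices to prove (4) with $\kappa=1-8/V$, since then $(1-\mathbb E[1/v])/\kappa>1$. Define the nonnegative *shortfall* $s=M-v\min\{R,\lfloor M/v\rfloor\}$. Inequality (4) follows from
$$\mathbb E[s]\ge\frac{8M}V+\frac{\min\{M,V\}}{50}.\tag{5}$$

*The low level.* If $M\ge16R$ and $v=8$, then $s\ge M-8R\ge M/2$. So for $M\ge16R$, the low level contributes at least $16M/V$ to $\mathbb E[s]$.

*The high levels.* Suppose that $M\le V^2$, and put $z=M/V$. At a high level,
$$s\ge v\operatorname{frac}(M/v)\ge\frac V2\operatorname{frac}(zt),$$
where $\operatorname{frac}$ denotes the fractional part. The integral of $\operatorname{frac}$ over any interval of length $z$ is at least $z^2/2$ if $z\le1$, and at least $\lfloor z\rfloor/2\ge z/4$ if $z\ge1$. Its average over $[z,2z]$ is therefore at least $\min\{z,1\}/4$.

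The points $zt$ are the left endpoints of a partition of $[z,2z]$ into equal cells of width $z/(20V)\le\min\{z,1\}/20$. Within a cell, $\operatorname{frac}$ exceeds its value at the left endpoint by at most this width. Hence $\mathbb E[\operatorname{frac}(zt)]\ge\min\{z,1\}/5$. The high levels have total probability at least $1/2$, so for $M\le V^2$ they contribute at least $\min\{M,V\}/20$ to $\mathbb E[s]$.

*Combining the two.* Note that $16R<V^2$.

- If $M<16R$, then $8M/V\le0.03\min\{M,V\}$, because $8/V\le0.03$ and $128R/V\le0.03V$. The high levels alone give (5).
- If $16R\le M\le V^2$, the low level covers the first term of (5) and the high levels cover the second.
- If $M>V^2$, the low level alone contributes at least $16M/V\ge8M/V+8V$. ∎

**Proof of Proposition 5.** Let $L=V=\ell+1$, take $n$ divisible by $kL$, and use the construction of Section A.2 with
$$v_j=j,\qquad\pi_j=\frac{2j}{L(L+1)},\qquad a_j=\frac\ell L,\qquad\eta=\frac1{2L}.$$
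For $R=1$, the left side of (2) is at most $\ell M/L+M/L=M$. Since $k>(L+1)^3\ge12L$, we have $\eta q/3\ge2n/k^2$. Fix the random bits of the process. By Lemma 8, it outputs $W_0$ with probability $1-o(1)$.

Let $\bar u_j$ be the average of $u_i(W_0)$ over $N_j$. Inequality (3) gives $\sum_j\pi_j\bar u_j/j\le1+o(1)$, that is,
$$\frac1L\sum_j\bar u_j\le\frac{L+1}2+o(1)=\frac\ell2+1+o(1).$$

We have $\eta\pi_j\ge1/(L^2(L+1))>1/k$, and utilities lie in $[0,k]$. By Hoeffding's inequality, with probability $1-o(1)$, every set $Z\cap N_j$ has more than $q$ members and average utility at most $\bar u_j+\varepsilon/2$.

Choose the $\ell q/L$ members of lowest utility from each $Z\cap N_j$. These $\ell q$ agents support a common hidden statement, and for large $n$ their average utility is below $\ell/2+1+\varepsilon$. Averaging over the random bits, as in Lemma 9, completes the proof. ∎

### A.4 Structured Statement Spaces

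**Proof of Theorem 6.** Replace Steps 2 and 3 of Process 1 as follows. Draw a set $Y$ that contains each agent $i$ independently with probability $1/(u_i(W)+1)$. Call $\mathrm{Gen}(Y,r)$ for $r=0,\dots,|Y|$, and keep the answer $\hat\alpha$ with the most supporters in $Y$. This statement maximizes $|A(\alpha)\cap Y|$ over $\mathcal U$. Add it if $\Delta^+_W(\hat\alpha)\ge\tau$, and otherwise go to Step 5.

Step 1 in the proof of Theorem 3 applies for every outcome of the sampling. So the slate satisfies BJR, and at most $K=(k+1)(2k+1)H_k+1$ samples are drawn.

Condition on the history before some sample, and let
$$D=\sup_{\alpha\in\mathcal U}\Big|\,|A(\alpha)\cap Y|-\Delta^+_W(\alpha)\Big|.$$
We use the following standard bound [see Bartlett and Mendelson, 2002]. For a set family of VC dimension at most $d$ on at most $n$ points, and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_A|\sum_{i\in A}\sigma_i|\le c_1\sqrt{dn}$, where $c_1$ is absolute.

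Since $\mathbb E|A(\alpha)\cap Y|=\Delta^+_W(\alpha)$, symmetrization and this bound, applied to the family restricted to $Y$, give $\mathbb E[D]\le2c_1\sqrt{dn}$. Changing one agent's membership in $Y$ changes $D$ by at most $1$. By McDiarmid's inequality, with probability at least $1-\delta/K$,
$$D\le2c_1\sqrt{dn}+\sqrt{\tfrac n2\ln(K/\delta)}\le\frac{n}{2k(2k+1)}=\frac{q-\tau}2,$$
provided that $C'$ is large enough.

With probability at least $1-\delta$, this holds for every sample. In the last round, every statement $\alpha$ then satisfies
$$\Delta^+_W(\alpha)\le\Delta^+_W(\hat\alpha)+2D<\tau+(q-\tau)=q.$$
By Step 3 in the proof of Theorem 3, the slate lies in the core. ∎
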